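# Survival-maximizing portfolios in discrete time: oscillating risk preference and exact behavior near the safe level

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent withdraws a fixed amount every period and divides the remaining wealth between a risk-less asset and a risky asset whose returns are i.i.d. with a continuous density on a bounded interval. Roy (1995) determined the portfolios that maximize the probability of survival at low and at high wealth. For intermediate wealth he obtained a lower bound on the risky fraction and left its monotonicity open. Under the same assumptions, we show that the probability of ruin is asymptotic to a constant times a power of the distance to the safe wealth level. We identify the power and the limiting portfolios, complement Roy's lower bound by an upper bound of the same order, and show that bold play is optimal on a strictly larger interval. For Lipschitz densities that satisfy a non-degeneracy condition, the optimal fraction is unique and strictly decreasing near the safe level. Globally, both properties can fail, even for uniform returns: as wealth rises, the agent may alternate any prescribed number of times between investing everything and almost nothing in the risky asset.

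*Keywords:* Survival; Ruin; Dynamic portfolio choice; Bold play; Non-monotone policy

## 1. Introduction

A household with a subsistence requirement, or a firm with a debt to service, may care above all about remaining solvent. Since Dubins and Savage (1965) it has been understood that objectives of this kind can make bold play optimal without any taste for risk. They therefore offer a way of deriving attitudes to risk from the circumstances of the agent. The usual conclusion is that a poor agent gambles and becomes steadily more cautious as wealth rises.

In continuous time this conclusion rests on explicit solutions (see Majumdar and Radner, 1991; Browne, 1997). In the lifetime ruin problem of Young (2004), the probability of ruin is a power of the distance to the safe level, at which interest alone pays for consumption. The risky investment is proportional to that distance. When borrowing is ruled out, the risky fraction equals one up to a threshold and declines thereafter (Bayraktar and Young, 2007).

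The discrete-time problem with an infinite horizon was formulated by Roy (1995). He established the optimality equation and the existence of stationary optimal policies, and identified three wealth levels $A<G<B$. Ruin is certain below $A$ and can be avoided with certainty from $B$ onwards. On $(A,G]$ everything is invested in the risky asset. On $(G,B)$ his theorem gives a lower bound for the risky fraction, and his footnote 9 raises the question of whether the optimal policy is monotone there. Later work on discrete-time withdrawals has developed recursions and numerical solutions for finite horizons (Rook, 2015; Brown, 2023). The stock weights computed by Brown generally decrease with wealth. We know of no further theorem on the optimal policy in $(G,B)$.

This paper studies that interval under Roy's assumptions. We show that the minimal probability of ruin is asymptotic to $C(B-w)^\gamma$ as wealth $w$ rises to $B$. The exponent $\gamma$ is found from a one-period problem, whose solutions also describe the optimal portfolios in the limit. We obtain an explicit upper bound on the risky fraction, and prove that bold play always remains optimal beyond $G$. We also show that the boundary conditions single out the value function among the $[0,1]$-valued solutions of the optimality equation (compare Roy's footnote 7). If the density is Lipschitz and the one-period problem has a unique non-degenerate solution, then the optimal fraction is unique and strictly decreasing near $B$.

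On the whole interval, however, the answer to Roy's question is negative. For every admissible support and interest rate there is a smooth density under which the optimal fraction swings between one and nearly Roy's lower bound as many times as we please. The same happens for suitable uniform distributions, which can also make almost the whole range of portfolios optimal at a single wealth level.

Several of our ideas have antecedents. Ferguson (1965) and Truelove (1970) studied ruin-minimizing bets when a fee is paid each period and there is no interest. For an insurer who invests in continuous time, Gaier et al. (2003) bounded the ruin probability by means of an optimized Lundberg exponent, and Hipp and Schmidli (2004) proved exact asymptotics and convergence of the optimal investment. Our $\gamma$ is a multiplicative counterpart of that exponent, and the proof of Proposition 3 follows a pattern familiar from the renewal theorem (Feller, 1971, ch. XI). Optimal actions are known to alternate in solvency games (Berger et al., 2008; Guilmant et al., 2026). There the agent chooses among finitely many integer-valued lotteries, and the examples use lotteries with equal decay rates. Our agent chooses only how much to hold of one asset, and no such tie is needed.

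Our results have some limits. The constant $C$ is bounded explicitly but not computed, and the neighborhoods of $G$ and $B$ in Theorem 1 are not explicit. In the oscillating examples the risky asset rarely does worse than the risk-less one. The non-degeneracy condition is automatic when $\gamma>1$, but we do not know whether it can be dropped when $\gamma\le 1$.

Section 2 sets out the model and recalls Roy's theorem. Section 3 explains and states our results, and Section 4 proves them.

## 2. The model

In period $t$ the agent holds wealth $W_t$, consumes $c>0$, and places a fraction $\alpha_t\in[0,1]$ of the remainder in the risky asset. The gross returns are $\rho_t$ on the risky asset and $r$ on the risk-less one, so that
$$W_{t+1}=(\alpha_t\rho_t+(1-\alpha_t)r)(W_t-c).$$
The following assumption is in force throughout.

**Assumption 1.** The $\rho_t$ are independent copies of a random variable $\rho$ with support $[a,b]$ and a density $g$ that is continuous on $[a,b]$. Moreover, $0<a<r<b<\infty$ and $r>1$.

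A policy chooses $\alpha_t$ as a Borel function of the history. The agent survives if $W_t\ge c$ for all $t$. Let $V(w)$ be the supremum, over all policies, of the probability of survival from $W_0=w$. Put
$$A=\frac{cb}{b-1},\qquad B=\frac{cr}{r-1},\qquad G=c+\frac Ar,\qquad \tau=\frac{r-1}{b-r},\qquad \lambda(w)=\tau\,\frac{B-w}{w-c}.$$
We use the following parts of Theorem 1 of Roy (1995).

**(R1)** $V$ is continuous, equals $0$ on $[0,A]$, equals $1$ on $[B,\infty)$, and is strictly increasing on $[A,B]$.

**(R2)** For $w\ge c$,
$$V(w)=\max_{0\le \alpha\le1}E\,V\big((\alpha\rho+(1-\alpha)r)(w-c)\big). \tag{1}$$
If $\phi(w)$ denotes the set of maximizers, the stationary optimal policies are exactly the measurable selections from $\phi$.

**(R3)** $\phi(w)=\{1\}$ on $(A,G]$, and $\phi(w)\subset[\lambda(w),1]$ on $(A,B)$.

## 3. Main results

Call $d=B-w$ the *shortfall*, and call the amount $u=\alpha(w-c)$ held in the risky asset the *stake*. Next period's shortfall is $rd-u(\rho-r)$. If the agent stakes $\theta d$, and a negative shortfall is counted as zero, the shortfall is therefore multiplied by
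$$M_\theta=\big(r-\theta(\rho-r)\big)_+ .$$
When $d$ is small the constraint $\alpha\le1$ permits large values of $\theta$, and the problem is nearly invariant under changes of scale. This suggests a ruin probability proportional to $d^\gamma$, where
$$\min_{\theta\ge0}E\,M_\theta^{\gamma}=1. \tag{2}$$
Lemma 1 shows that (2) has exactly one solution $\gamma>0$. Write $m(\theta)=E\,M_\theta^\gamma$, let $\Theta$ be the set of minimizers of $m$, and put
$$\theta_0=\min\Theta,\qquad \bar\theta=\frac{r(1+\theta_0)}{\big(E(r-\rho)_+^\gamma\big)^{1/\gamma}} .$$
The lemma also gives $\theta_0>\tau$. Theorem 1(v) below thus shows that $\lambda$ has the right order near $B$, but never the right constant.

The position of $\gamma$ relative to one has a simple description. Let $\bar\rho$ be the mean of $\rho$ conditional on its lying in the lowest fraction $1/r$ of its distribution. Then
$$\gamma-1\ \text{ has the same sign as }\ \bar\rho-r. \tag{3}$$
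At an interest rate of two percent, for example, $\gamma>1$ if the risky asset still earns a premium after roughly the best two percent of outcomes are discarded. If $E\rho\le r$, then $\gamma<1$, and the marginal value of wealth becomes infinite as $w\uparrow B$. In that case $V$ is not concave on any left neighborhood of $B$, in contrast with the S-shape found for a passive agent by Mitra and Roy (1993).

Further from $B$ another force can dominate. Suppose that disappointing returns are rare. The probability of ruin then depends mainly on how many of them the agent can absorb, and this number rises by one at each of a sequence of wealth thresholds. Just above a threshold, a large stake would let one bad return use up two units of this reserve, so the agent is cautious. Midway between thresholds, if losses are shallow, a bad return uses up only one unit whatever the stake. A larger stake then makes disappointment less likely, so the agent plays boldly. The pattern repeats from one threshold to the next.

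We collect the results in two theorems.

**Theorem 1** (The main result). *Let Assumption 1 hold.*

*(i) $V$ is the only Borel function from $\mathbb R_+$ to $[0,1]$ that equals $0$ on $[0,A]$, equals $1$ on $[B,\infty)$, and satisfies (1), with a supremum in place of the maximum, on $(A,B)$.*

*(ii) For $w\in[A,B]$,*
$$(1-w/B)^\gamma\le 1-V(w)\le \big(r(1+\theta_0)\big)^\gamma(1-w/B)^\gamma .$$
*Further, $(1-V(w))/(B-w)^\gamma$ converges to a constant $C\in(0,\infty)$ as $w\uparrow B$.*

*(iii) $V$ is locally Lipschitz on $[0,B)$, and $V'(w)/(B-w)^{\gamma-1}\to C\gamma$ as $w\uparrow B$ through points of differentiability. On $\mathbb R_+$, $V$ is Hölder continuous with exponent $\min\{\gamma,1\}$ and with no larger exponent.*

*(iv) There is $G^*\in(G,B)$ such that $\phi(w)=\{1\}$ on $(A,G^*)$.*

*(v) If $w\in(A,B)$ and $\alpha\in\phi(w)$, then $\alpha\le\bar\theta\,(B-w)/(w-c)$. Further,*
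$$\lim_{w\uparrow B}\ \max_{\alpha\in\phi(w)}\ \operatorname{dist}\Big(\frac{\alpha(w-c)}{B-w},\,\Theta\Big)=0 .$$

*(vi) Suppose that $g$ is Lipschitz on $[a,b]$ and that*
$$\Theta=\{\theta_0\}\quad\text{and}\quad m''(\theta_0)>0. \tag{N}$$
*Then, on some interval $(w_*,B)$, $\phi(w)$ consists of one point $\alpha(w)$, both $\alpha(w)$ and the stake $\alpha(w)(w-c)$ are continuous and strictly decreasing, and $V$ is continuously differentiable. Condition (N) holds whenever $\bar\rho>r$, and for every uniform density.*

**Theorem 2** (Oscillation and non-uniqueness). *Fix $c>0$, $r>1$, an integer $N\ge1$ and $\beta\in(0,1)$.*

*(i) For every $a,b$ with $0<a<r<b$ there are a positive, non-decreasing $C^\infty$ density on $[a,b]$ and wealth levels*
$$G<v_1<w_1<v_2<w_2<\dots<v_N<w_N<B,\qquad v_1<G+\beta, \tag{4}$$
*such that $\phi(v_k)\subset[\lambda(v_k),\lambda(v_k)+\beta]$ and $\phi(w_k)=\{1\}$ for $k=1,\dots,N$.*

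*(ii) Let $\rho$ be uniform on $[a,b]$. If $a$ is close enough to $r$ and $b$ is then large enough, there are levels as in (4) with $\phi(v_k)\subset(0,\beta]$ and $\phi(w_k)=\{1\}$ for $k=1,\dots,N$.*

*(iii) Let $\rho$ be uniform on $[a,b]$, with any fixed $a\in(0,r)$. If $b$ is large enough, then $[\beta,1]\subset\phi(w)$ for some $w\in(G,B)$.*

Since $\lambda(G)=1/b<1$, Theorem 2(i) also shows that the gains over (R3) must depend on the density. In (R3), $G$ cannot be replaced by a larger level, nor $\lambda$ by a larger constant multiple of itself, if the replacement is to depend only on $a,b,c,r$.

## 4. Proofs

The argument has four steps.

1. We study equation (2) and prove a maximum principle (Lemmas 1 and 2). These give uniqueness, the global bounds and the constant $C$ (Propositions 1–3).
2. We differentiate the maximand in (1) and complete parts (iii)–(v) of Theorem 1 (Lemma 3 and Proposition 4).
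3. We analyze the first-order condition near $B$, which gives part (vi) (Lemma 4 and Proposition 5).
4. We estimate the ruin probability when disappointing returns are rare, and deduce Theorem 2 (Lemma 5 and Propositions 6 and 7).

Put $X=\rho-r$, $p=b-r$ and $q=r-a$, so that $X$ has support $[-q,p]$. Extend $g$ by zero and let $\chi(x)=xg(r+x)$. With $L=B-c$ and $D=B-A$ we have
$$B=rL,\qquad (1+\tau)D=L,\qquad B-G=D/r .$$
Let $\psi(d)=1-V(B-d)$ for $d\le B$, and $\psi(d)=1$ for $d>B$. By (R1), $\psi$ is continuous, vanishes on $(-\infty,0]$, increases strictly on $[0,D]$, and equals one on $[D,\infty)$. Equation (1) becomes
$$\psi(d)=\min_{0\le u\le L-d}H(d,u)\quad(0<d<L),\qquad H(d,u)=E\,\psi(rd-uX). \tag{5}$$
By (R3),
$$\text{every optimal stake at } d\in(0,D) \text{ satisfies } u\ge\tau d. \tag{6}$$
Note that $H(d,\theta d)=E\,\psi(dM_\theta)$, and that $rd+qu\le B$ for every feasible stake $u$.

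**Lemma 1.** *Equation (2) has exactly one solution $\gamma>0$, and (3) holds. The set $\Theta$ is a non-empty compact subset of $(\tau,\infty)$.*

**Proof.** For $z>0$ let $\underline m(z)=\inf_{\theta\ge0}E\,M_\theta^z$. Since $E\,M_\theta^z\ge\theta^zE(-X)_+^z$, the infimum is attained on a compact set, locally bounded in $z$. Hence $\underline m$ is continuous.

We have $\underline m(z)\ge r^zP(X\le0)>1$ for large $z$. If $\theta>r/p$, then $E\,M_\theta^z\to P(M_\theta>0)<1$ as $z\downarrow0$. So (2) has a solution. If $\underline m(z)\le1$, a minimizer $\theta$ is non-zero and $M_\theta$ is not constant. The strict form of Jensen's inequality then gives $\underline m(z')<1$ for all $z'\in(0,z)$. Thus $\gamma$ is unique, and $\underline m(z)-1$ has the sign of $z-\gamma$. If $\theta\le\tau$, then $M_\theta>1$ almost surely, so $\theta\notin\Theta$.

Finally, let $x_0$ satisfy $P(X\le x_0)=1/r$. Then
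$$E\,M_\theta\ge E[r-\theta X;\,X\le x_0]=1-\theta(\bar\rho-r)/r,$$
with equality if $x_0>0$ and $\theta=r/x_0$. If $\bar\rho\ge r$, then $x_0>0$. So $\underline m(1)<1$ when $\bar\rho>r$, and $\underline m(1)=1$ when $\bar\rho=r$. If $\bar\rho<r$, the inequality and $M_0=r$ give $\underline m(1)>1$. This proves (3). □

**Lemma 2.** *Let $0<\delta<\Delta$. Let $h$ be a bounded Borel function on $[0,\Delta]$ with $h\le0$ on $\{0\}\cup[\delta,\Delta]$ and $\limsup_{d\downarrow0}h(d)\le0$. Suppose that, for every $d\in(0,\delta)$,*
$$h(d)\le\sup\{E\,h(dM_\theta):\ \theta\ge0,\ d(r+\theta q)\le\Delta\}.$$
*Then $h\le0$ on $[0,\Delta]$.*

**Proof.** Suppose that $S=\sup h>0$. Let $S(d)=\sup_{[d,\Delta]}h_+$ for $0<d<\delta$, and $S(d)=0$ for $d\ge\delta$. On the event $\{X\le0\}$, whose probability $p_0$ is positive, $M_\theta\ge r$ for every $\theta$. Therefore
$$S(d)\le p_0S(rd)+(1-p_0)S\qquad(d>0).$$
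Iterating until $r^nd\ge\delta$ gives $S(d)\le(1-p_0^n)S<S$ for every $d>0$. But $h\le S/2$ on some interval $[0,d]$ with $d>0$. Hence $\sup h<S$, a contradiction. □

**Proposition 1.** *Theorem 1(i) holds.*

**Proof.** Let $U$ have the stated properties, and put $\xi(d)=1-U(B-d)$. Fix $\theta>r/p$. The stake $\theta d$ is feasible for small $d$, so $\xi(d)\le E\,\xi(dM_\theta)$. By Fatou's lemma, $\ell=\limsup_{d\downarrow0}\xi(d)$ satisfies $0\le\ell\le\ell\,P(M_\theta>0)$. Hence $\ell=0$.

For $d\in(0,D)$, both $\xi(d)$ and $\psi(d)$ are infima over the same stakes. Thus $h=|\xi-\psi|$ satisfies the hypotheses of Lemma 2 with $\delta=D$ and $\Delta=B$. So $\xi=\psi$. □

**Proposition 2.** *Let $\delta_0=L/(1+\theta_0)$. Then*
$$(d/B)^\gamma\le\psi(d)\le(d/\delta_0)^\gamma\qquad(0\le d\le B). \tag{7}$$
*Every optimal stake at $d\in(0,D)$ is at most $\bar\theta d$.*

**Proof.** For $d<\delta_0$ the stake $\theta_0d$ is feasible, and $m(\theta_0)=1$. Hence $h(d)=\psi(d)-(d/\delta_0)^\gamma$ satisfies $h(d)\le E\,h(dM_{\theta_0})$. Lemma 2, with $\delta=\delta_0$ and $\Delta=B$, gives the upper bound.

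Now let $\theta d$ be optimal at $d\in(0,D)$. Since $m(\theta)\ge1$, the function $h(d)=(d/B)^\gamma-\psi(d)$ satisfies $h(d)\le E\,h(dM_\theta)$. Lemma 2, with $\delta=D$ and $\Delta=B$, gives the lower bound. For the same $\theta$, (7) yields
$$(d/\delta_0)^\gamma\ge E\,\psi(dM_\theta)\ge(d/B)^\gamma m(\theta)\ge (d/B)^\gamma\,\theta^\gamma E(-X)_+^\gamma .$$
As $B/\delta_0=r(1+\theta_0)$, this says that $\theta\le\bar\theta$. □

For $s>0$ define the rescaled function $\psi_s(t)=s^{-\gamma}\psi(st)$.

**Proposition 3.** *The limit $C=\lim_{d\downarrow0}\psi(d)/d^\gamma$ exists and is positive and finite. Consequently $\psi_s(t)\to\psi_0(t):=Ct_+^\gamma$ as $s\downarrow0$.*

**Proof.** Let $C$ be the upper limit, which lies in $(0,\infty)$ by (7). Choose $s_n\downarrow0$ with $\psi_{s_n}(1)\to C$. The functions $\psi_{s_n}$ are non-decreasing and bounded by $(t/\delta_0)^\gamma$ for $t\ge0$. By Helly's theorem we may assume that they converge pointwise to a non-decreasing function $f$. Then $f(1)=C$, and $f(t)\le Ct^\gamma$ for $t\ge0$.

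Write $M=M_{\theta_0}$. For fixed $t>0$ and large $n$, the stake $\theta_0s_nt$ is feasible at $s_nt$. Bounded convergence in (5) therefore gives $f(t)\le E\,f(tM)$.

Let $Z=\{t>0:f(t)=Ct^\gamma\}$. For $t\in Z$,
$$Ct^\gamma\le E\,f(tM)\le C\,E(tM)^\gamma=Ct^\gamma,$$
so $f(tM)=C(tM)^\gamma$ almost surely. The support of $M$ is $[y_-,y_+]$, where $y_-=(r-\theta_0p)_+<1$ by Lemma 1, and $y_+=r+\theta_0q>1$. Thus $Z$ is dense in $(ty_-,ty_+)$, and it contains this interval because $f$ is monotone. Starting from $1\in Z$, we find that $Z\supset(y_-^j,y_+^j)$ for every $j$. So $Z=(0,\infty)$.

By monotonicity, $\psi_{s_n}(t)\to Ct^\gamma$ uniformly on $[1,r+\bar\theta q]$. Fix $C'\in(0,C)$. For large $n$, the function $h(d)=C'd^\gamma-\psi(d)$ is non-positive on $[s_n,(r+\bar\theta q)s_n]$. At each $d\in(0,s_n)$ an optimal stake $\theta d$ has $\theta\le\bar\theta$, and $h(d)\le E\,h(dM_\theta)$. Lemma 2 gives $\psi(d)\ge C'd^\gamma$ on $(0,s_n)$. Hence the lower limit is also $C$. □

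This proves Theorem 1(ii) and the bound in Theorem 1(v).

Let $\mathcal M$ be the class of continuous non-decreasing functions on $\mathbb R$ that vanish on $(-\infty,0]$. For $f\in\mathcal M$ put $H^f(d,u)=E\,f(rd-uX)$. Subscripts $d$ and $u$ denote partial derivatives.

**Lemma 3.** *For $f\in\mathcal M$, the function $H^f$ is continuously differentiable on $\{u>0\}$, with*
$$H^f_d=\frac ru\int g\Big(r+\frac{rd-t}{u}\Big)\,df(t),\qquad H^f_u=-\frac1u\int\chi\Big(\frac{rd-t}{u}\Big)\,df(t). \tag{8}$$
*If $f_n\to f$ pointwise in $\mathcal M$ and $(d_n,u_n)\to(d,u)$ with $u>0$, then $H^{f_n}$ and its first derivatives at $(d_n,u_n)$ converge to those of $H^f$ at $(d,u)$.*

**Proof.** Let $\Gamma$ be the distribution function of $X$. By Fubini's theorem,
$$H^f(d,u)=\int\Gamma\Big(\frac{rd-t}{u}\Big)\,df(t),$$
and only $t\in[0,rd+qu]$ contributes. The function $\Gamma$ is Lipschitz, and is continuously differentiable except possibly at $-q$ and $p$. Since $df$ has no atoms, dominated convergence gives (8).

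For the last assertion, $df_n\to df$ weakly on bounded intervals. The integrands are uniformly bounded, and they converge uniformly outside any neighborhoods of the points $rd-pu$ and $rd+qu$. Their limits are continuous away from these points. Small neighborhoods of the two points have small mass under $df$, and hence under $df_n$ for large $n$. So the integrals converge. Taking $f_n=f$ shows that the derivatives are continuous. □

In particular,
$$H^{\psi_0}(d,u)=Cd^\gamma m(u/d)\qquad(d,u>0). \tag{9}$$
So $m$ is continuously differentiable on $(0,\infty)$, and $m'=0$ on $\Theta$.

**Proposition 4.** *Parts (iii), (iv) and (v) of Theorem 1 hold.*

**Proof.** *Part (v).* Let $s_n\downarrow0$, and let $\theta_ns_n$ be optimal at $s_n$. By (6) and Proposition 2, $\theta_n\in[\tau,\bar\theta]$. If $\theta_n\to\theta$ along a subsequence, then Lemma 3 gives
$$C=\lim\psi_{s_n}(1)=\lim H^{\psi_{s_n}}(1,\theta_n)=Cm(\theta).$$
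So $\theta\in\Theta$, which proves the limit in (v).

*Part (iii).* Let $0<\delta\le d<d'\le D$, and let $u$ be optimal at $d$. The stake $u'=\min\{u,L-d'\}$ is feasible at $d'$. It satisfies $0\le u-u'\le d'-d$, and $u'\ge\tau\delta$ because $L-D=\tau D$. By (8), the gradient of $H$ is bounded on $\{u\ge\tau\delta\}$. Since
$$0\le\psi(d')-\psi(d)\le H(d',u')-H(d,u),$$
the function $\psi$ is Lipschitz on $[\delta,\infty)$.

Let $s$ be a small point of differentiability of $\psi$, with optimal stake $\theta s$. This stake remains feasible near $s$. Hence $H(\cdot,\theta s)-\psi$ has a local minimum at $s$, and
$$\psi'(s)=H_d(s,\theta s)=s^{\gamma-1}H_d^{\psi_s}(1,\theta). \tag{10}$$
By (9), $H_d^{\psi_0}(1,\theta)=C(\gamma m(\theta)-\theta m'(\theta))$, which equals $C\gamma$ on $\Theta$. Part (v) and Lemma 3 now give $\psi'(s)/s^{\gamma-1}\to C\gamma$.

It follows that $\psi$ is absolutely continuous, with $\psi'(t)$ at most a constant times $t^{\gamma-1}$ almost everywhere on $(0,D)$. This gives the Hölder exponent $\min\{\gamma,1\}$. A larger exponent is excluded by (7) if $\gamma<1$, and by the fact that $\psi$ is not constant if $\gamma\ge1$.

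*Part (iv).* Take $d=D/r$ and $u>0$. The measure $d\psi$ has support $[0,D]$, and $\chi((D-t)/u)\ge0$ there. The continuous function $g$ does not vanish identically on any subinterval of $(r,b)$. So the integrand is positive on a non-empty open subset of $(0,D)$, and (8) gives $H_u(D/r,u)<0$.

By continuity and compactness, $H_u(d,u)<0$ for all $u\in[\tau D/(2r),L]$ and all $d$ near $D/r$. In view of (6), the only optimal stake at such $d$ is $L-d$. Together with (R3), this proves (iv). □

For part (vi), assume that $g$ is Lipschitz on $[a,b]$. Define a finite signed measure on $[-q,p]$ by
$$\nu(dx)=\chi(p)\,\delta_{p}(dx)-\chi(-q)\,\delta_{-q}(dx)-\chi'(x)\,dx,$$
where $\delta_p$ and $\delta_{-q}$ are unit point masses. Put
$$J^f(d,u)=\int f(rd-ux)\,\nu(dx).$$
If $f\in\mathcal M$ is locally absolutely continuous, integration by parts in (8) gives
$$uH^f_u(d,u)=J^f(d,u). \tag{11}$$

**Lemma 4.** *If $\gamma\le1$, then $\theta_0>r/p$. If $g$ is Lipschitz, then $m$ is twice continuously differentiable near $\theta_0$. Condition (N) holds if $\gamma>1$ or if $g$ is uniform.*

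**Proof.** If $\gamma\le1$, then $m$ is concave on $[0,r/p]$. Were $\theta_0\le r/p$, the equality $m'(\theta_0)=0$ would give $r^\gamma=m(0)\le m(\theta_0)=1$, which is false.

By (9) and (11), $\theta m'(\theta)=\int(r-\theta x)_+^\gamma\,\nu(dx)$. The two atoms of $\nu$ contribute continuously differentiable terms near $\theta_0$; when $\gamma\le1$, the atom at $p$ contributes zero. The remaining term is also continuously differentiable, because $\chi'$ is bounded and $(r-\theta x)^{\gamma-1}1_{\{\theta x<r\}}$ depends continuously on $\theta>0$ in $L^1[-q,p]$.

If $\gamma>1$, then for every $\theta>0$,
$$m''(\theta)=\gamma(\gamma-1)E\big[X^2(r-\theta X)^{\gamma-2};\ \theta X<r\big].$$
This is finite because $g$ is bounded, and it is positive. So (N) holds.

If $g$ is uniform and $\gamma\le1$, then $\Theta\subset(r/p,\infty)$. On that interval
$$m(\theta)=\frac{(r+\theta q)^{\gamma+1}}{(\gamma+1)(p+q)\theta}.$$
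The only possible critical point is $\theta=r/(\gamma q)$, and there $(\log m)''=\gamma/((\gamma+1)\theta^2)>0$. □

**Proposition 5.** *Theorem 1(vi) holds.*

**Proof.** The last sentence of (vi) follows from Lemma 4 and (3). Now assume (N). By (9) and (11), $J^{\psi_0}(d,u)=Cud^{\gamma-1}m'(u/d)$. This function is continuously differentiable near $(1,\theta_0)$. Its gradient at that point is $\Lambda(-\theta_0,1)$, where $\Lambda=C\theta_0m''(\theta_0)>0$.

Let $Q\subset(0,\infty)^2$ be a small closed square centered at $(1,\theta_0)$. If $\gamma\le1$, Lemma 4 allows us to require $rd-pu<0$ on $Q$. Put $T=\max_Q(rd+qu)$ and $R_s=\psi_s-\psi_0$. By Theorem 1(iii),
$$|R_s'(t)|\le\omega(s)\,t^{\gamma-1}\quad\text{for almost every }t\in(0,T),$$
where $\omega(s)\to0$ as $s\downarrow0$. We claim that $J^{R_s}$ has Lipschitz constant $O(\omega(s))$ on $Q$. We check the three parts of $\nu$.

- For the atom at $-q$, the argument $rd+qu$ stays in a compact subset of $(0,T]$, on which $R_s$ is $O(\omega(s))$-Lipschitz.
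- The atom at $p$ contributes zero if $\gamma\le1$. If $\gamma>1$, then $R_s$ is $O(\omega(s))$-Lipschitz on all of $(-\infty,T]$.
- For the remaining part, $\chi'$ is bounded, and on $Q$
$$\int_{-q}^p|R_s'(rd-ux)|\,dx\le\frac{\omega(s)T^\gamma}{\gamma u}.$$
Integrating along the segment between two points of $Q$ gives the required bound.

Fix $\eta\in(0,\min\{1,\theta_0\})$, and recall that $J^{\psi_s}=J^{\psi_0}+J^{R_s}$. If $Q$ is small enough and $s$ is then small enough, any two zeros $(d,u)$ and $(d',u')$ of $J^{\psi_s}$ in $Q$ must therefore satisfy
$$|(u'-u)-\theta_0(d'-d)|\le\eta\big(|u'-u|+|d'-d|\big). \tag{12}$$

Let $s$ be small, let $d$ be close to $1$, and let $su$ be optimal at $sd$. By Theorem 1(v), $(d,u)\in Q$ and the stake is interior. So $J^{\psi_s}(d,u)=0$ by (11). Taking $d'=d$ in (12) shows that the optimal stake is unique. For $d'>d$, (12) gives
$$0<\frac{\theta_0-\eta}{1+\eta}\le\frac{u'-u}{d'-d}\le\frac{\theta_0+\eta}{1-\eta}.$$
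Thus the optimal stake $u(d)$ is continuous and strictly increasing near every small $s$, and hence on an interval $(0,B-w_*)$. The same is true of the fraction $u(d)/(L-d)$. Finally, by (10), $\psi'$ agrees almost everywhere with the continuous function $H_d(d,u(d))$. So $\psi$ is continuously differentiable on that interval. □

This completes the proof of Theorem 1. For Theorem 2 we use two families of densities. Each is indexed by a loss size $\sigma$ and a small number $\varepsilon>0$.

*Family I.* The endpoints $a,b$ are given, and $0<\sigma\le q/2$. The density is positive, non-decreasing and $C^\infty$ on $[a,b]$, with
$$g=\varepsilon\ \text{ on }[r-\sigma,\,b-\varepsilon],\qquad g\le\varepsilon^{N+2}\ \text{ on }[a,\,r-\sigma-\varepsilon^{N+1}].$$
Such a density exists for small $\varepsilon$, since the remaining mass can be placed on $[b-\varepsilon,b]$. Put $D_*=D$ and $\tau_*=\tau$.

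*Family II.* Here $0<\sigma<r$, $a=r-\sigma$, $b=a+1/\varepsilon$, and $g=\varepsilon$ on $[a,b]$. Put $D_*=L$ and $\tau_*=0$. These are the limits of $D$ and $\tau$ as $\varepsilon\to0$.

In both families,
$$D\le D_*,\qquad \tau\ge\tau_*,\qquad (1+\tau_*)D_*=L,\qquad P(X<-\sigma)\le(1+r)\varepsilon^{N+2},$$
and
$$P(X\le-\sigma+\eta)\ge\varepsilon\eta\qquad(0<\eta\le p). \tag{13}$$
The thresholds described in Section 3 correspond to the shortfalls
$$d_k=D_*\kappa^{-k},\qquad\text{where }\kappa=r+\tau_*\sigma .$$

**Lemma 5.** *In either family, for every $\delta>0$ there are $K$ and $\varepsilon_0>0$, independent of $\sigma$, such that for $\varepsilon<\varepsilon_0$ and $0\le k\le N$,*
$$\psi(d_k+\delta)\ge K^{-1}\varepsilon^{k},\qquad \psi(d_k-\delta)\le K\varepsilon^{k+1}.$$

**Proof.** *Lower bound.* Fix $\eta>0$ with $L\eta\le(r-1)\delta$ and $\eta\le p$. In Family II the second condition holds for all small $\varepsilon$, uniformly in $\sigma$. Let $k\ge1$ and $d=d_k+\delta$. If $d<D$, an optimal stake satisfies $\tau_*d\le u\le L$. On the event in (13) we then have
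$$rd-uX\ge\kappa d-L\eta\ge d_{k-1}+\delta .$$
Hence $\psi(d_k+\delta)\ge\varepsilon\eta\,\psi(d_{k-1}+\delta)$. This also holds if $d\ge D$, when the left side is one. Since $\psi(d_0+\delta)=1$, we obtain $\psi(d_k+\delta)\ge(\varepsilon\eta)^k$.

*Upper bound.* Put $\zeta=(r-1)\delta/r$. For $0<d\le d_k-\delta$ use the stake $u=\tau_*d+\zeta$. It is feasible because $L-d-\tau_*d=(1+\tau_*)(D_*-d)\ge\delta$. There are positive constants $\zeta'$ and $K_1$, independent of $d$, $\sigma$ and small $\varepsilon$, such that
$$P(rd-uX>d-\zeta')\le K_1\varepsilon .$$
Indeed, in Family I, $X\ge p-\varepsilon$ implies $rd-uX\le d-\zeta p+L\varepsilon$, so we may take $\zeta'=\zeta p/2$ and $K_1=b-a$. In Family II, $X\ge1+rL/\zeta$ implies $rd-uX\le-\zeta$, so we may take $\zeta'=\zeta$ and $K_1=r+1+rL/\zeta$.

If $k\ge1$ and $X\ge-\sigma$, then $rd-uX\le\kappa d+\sigma\zeta\le d_{k-1}-\delta$. Writing $y_k=\psi(d_k-\delta)$ and $y_{-1}=1$, we conclude from (5) that
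$$\psi(d)\le\psi(d-\zeta')+K_1\varepsilon\,y_{k-1}+(1+r)\varepsilon^{N+2}\qquad(0<d\le d_k-\delta).$$
At most $n=\lceil L/\zeta'\rceil$ iterations bring the shortfall to zero or below. So $y_k\le n\big(K_1\varepsilon y_{k-1}+(1+r)\varepsilon^{N+2}\big)$, and the bound follows by induction on $k$. □

**Proposition 6.** *Parts (i) and (ii) of Theorem 2 hold.*

**Proof.** We use Family I for (i) and Family II for (ii). We choose first $\sigma$, then the levels $v_k$, and finally $\varepsilon$.

*Bold play.* Put $e_k=D_*r^{-k-1/2}$ and $w_k=B-e_k$ for $1\le k\le N$. As $\sigma\to0$, $d_k\to D_*r^{-k}$. So there is $\delta>0$ such that, for all small $\sigma$ and all these $k$,
$$d_{k+1}<e_k\le d_k-\delta,\qquad d_k+2\delta\le re_k\le d_{k-1}-2\delta,\qquad 2\sigma L\le\delta .$$
Let $K$ be given by Lemma 5 for this $\delta$. Take $\varepsilon$ so small that $e_1<D$ and $\varepsilon^{N+1}\le\sigma$.

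Let $u$ be optimal at $d=e_k$. By (6), $u\ge\tau d$, so $rd-pu\le d$. By (8),
$$-uH_u(d,u)=\int\chi(x)\,d\psi(t),\qquad x=\frac{rd-t}{u}.$$
We estimate three parts of this integral. Elsewhere the integrand is non-negative.

- If $d\le t\le rd-\delta$, then $\delta/L\le x\le p$, so $\chi(x)\ge\varepsilon\delta/L$. By Lemma 5, these $t$ have mass at least $K^{-1}\varepsilon^k-K\varepsilon^{k+1}$.
- If $-2\sigma\le x\le0$, then $|\chi(x)|\le2\sigma\varepsilon$ and $t\le rd+2\sigma L\le d_{k-1}-\delta$. These $t$ have mass at most $K\varepsilon^k$.
- If $x<-2\sigma$, then $|\chi(x)|\le r\varepsilon^{N+2}$.

Consequently,
$$-uH_u(d,u)\ge\varepsilon^{k+1}\Big[\frac\delta L\big(K^{-1}-K\varepsilon\big)-2\sigma K-r\varepsilon\Big].$$
Fix any sufficiently small $\sigma<\delta/(2LK^2)$. For small $\varepsilon$ the right side is positive. A minimizer at which $H_u<0$ must be the upper endpoint $L-d$. Hence $\phi(w_k)=\{1\}$.

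*Cautious play.* Let $\delta'\in(0,\delta)$, and put $d=d_k-\delta'$ and $v_k=B-d$. Then $v_1<w_1<\dots<v_N<w_N$. Fix $\eta>0$ with $L\eta\le\delta'$ and $\eta\le p$. Consider any feasible stake
$$u\ge\tau_*d_k+(r+2)\delta'/\sigma .$$
On the event in (13),
$$rd-uX\ge rd+\sigma u-L\eta\ge d_{k-1}+\delta'.$$
Lemma 5, applied with $\delta'$ and its constant $K'$, gives
$$H(d,u)\ge\eta\,\varepsilon^k/K',\qquad \psi(d)\le K'\varepsilon^{k+1}.$$
For small $\varepsilon$, therefore, no such stake is optimal. Since $L-d\ge L-L/r=c/r$, every $\alpha\in\phi(v_k)$ satisfies
$$\lambda(v_k)\le\alpha\le\frac{\tau_*d}{L-d}+\frac rc\Big(\tau_*+\frac{r+2}{\sigma}\Big)\delta' .$$
The first term on the right equals $\lambda(v_k)$ in Family I and zero in Family II. Choose $\delta'$ so small that the second term is at most $\beta$.

Finally, $v_1-G=D/r-D_*/\kappa+\delta'$. In Family I this lies in $(0,\beta)$ when $\sigma$ and $\delta'$ are small. In Family II it tends to $\delta'$ as $\varepsilon\to0$, and we may take $\delta'<\beta$. So (4) holds. □

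**Proposition 7.** *Theorem 2(iii) holds.*

**Proof.** Use Family II with $\sigma=q$ fixed, so that $\varepsilon=1/(p+q)\to0$. Put
$$\mu=\int_0^L(1-\psi(t))\,dt,\qquad d=\mu/r .$$
Then $0<\mu<D$, so $w=B-d$ lies in $(G,B)$. By Lemma 5 with $k=0$, $\psi(t)\to0$ for each $t<L$. Hence $\mu\to L$ and $D-\mu\to0$. For $u>0$,
$$H(d,u)=\frac\varepsilon u\int_{\mu-pu}^{\mu+qu}\psi(t)\,dt .$$

Suppose first that $u\ge\mu/p$. For $z\ge0$ we have $\int_0^z\psi\ge z-\mu$, with equality exactly when $z\ge D$. Therefore $H(d,u)\ge\varepsilon q$, with equality exactly when $u\ge(D-\mu)/q$.

Suppose next that $\tau d\le u<\mu/p$. The interval of integration then contains $[\mu/r,\mu]$, and its length $u/\varepsilon$ is at most $2L$ once $p\ge q$. So
$$H(d,u)\ge\frac1{2L}\int_{\mu/r}^{\mu}\psi(t)\,dt .$$
For $t\in(L/r,L)$ the wealth $B-t$ is below $G$, where bold play is optimal. Thus $\psi(t)\ge P(\rho(L-t)<c)$, and
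$$\liminf_{\varepsilon\to0}\frac{\psi(t)}{\varepsilon}\ge\frac c{L-t}-a .$$
The right side is not integrable at $L$. By Fatou's lemma, $\varepsilon^{-1}\int_{\mu/r}^\mu\psi\to\infty$. For small $\varepsilon$, all these stakes therefore give $H(d,u)>\varepsilon q$.

Stakes below $\tau d$ are excluded by (6). For small $\varepsilon$, the optimal stakes are thus exactly those in
$$\big[\max\{\mu/p,\ (D-\mu)/q\},\ L-d\big].$$
The left endpoint tends to zero and the right endpoint tends to $c/r$. Hence $[\beta,1]\subset\phi(w)$ for all large $b$. □
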